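# A Short Proof of the Lévy Measure Decompositions for the Beta and Gamma Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Carin (2012) decomposed the beta and gamma processes into independent components with proper beta and gamma jump distributions. This note proves both decompositions, at full generality, from the identity $(e^x-1)^{-1}(e^x-1)=1$. Relative to the gamma Lévy measure, the component with indices $(k,h)$ has a density that is a function of $k$ times a function of $h$. The double sum is therefore a product of two reciprocal series, and neither a recursion nor an observation model is needed. For the beta process the identity reduces to the geometric series of the original proof, which is not shortened. The truncation errors follow directly, and a coefficient in the generalized gamma decomposition is corrected.

## 1. Introduction

The beta process (Hjort, 1990) and the gamma process are standard priors in nonparametric Bayesian learning. A draw from either has infinitely many atoms, so computation often starts by dividing the draw into finite pieces. Wang & Carin (2012) gave explicit divisions of this kind: a single sum for the beta process (their Theorem 1) and a double sum for the gamma process (their Theorem 2).

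Their beta decomposition comes from one geometric series. The gamma decomposition takes more work. Wang and Carin split off one component, leaving a gamma process of smaller scale, and repeat this indefinitely. A second route is through size-biased representations (James, 2014; Broderick et al., 2018; Campbell et al., 2019), which introduce an infinite sequence of observations and sort the atoms by when they are first observed.

Both routes treat the two indices in turn, first the round $k$ and then the shape $h$ within that round. The proof below uses the fact that the two sums do not interact. After division by the Lévy measure, and with $x$ the jump divided by the scale, the gamma decomposition reads

$$\Big(\sum_{k=1}^{\infty}e^{-kx}\Big)\Big(\sum_{h=1}^{\infty}\frac{x^h}{h!}\Big)=\frac{1}{e^x-1}\,(e^x-1)=1,\qquad x>0. \tag{1}$$

The contributions, and their limits, are as follows:

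- The gamma decomposition is proved by one cancellation and (1), for an arbitrary scale function and shape measure. The saving over earlier derivations is modest, and is described in Section 4.2.
- The beta decomposition is (1) with the second factor left unexpanded. Taken alone, this proof is the same as Wang and Carin's, and no simplification is claimed for it.
- The same weights give the truncation errors and the decompositions of the stable-beta, generalized gamma and symmetric gamma processes.

## 2. Background

This section fixes notation and recalls the classical passage from sums of measures to sums of processes.

### 2.1. Lévy process

Let $(\Omega,\mathcal F)$ be a measurable space and $\nu$ a $\sigma$-finite measure on $S=(0,\infty)\times\Omega$. A Poisson process $\Pi=\{z_i\}=\{(p_i,\omega_i)\}$ with mean measure $\nu$ has independent counts in disjoint sets, the count in $E$ being $\mathrm{Poisson}(\nu(E))$. Points are counted with multiplicity. As in (Wang & Carin, 2012), the Lévy process with Lévy measure $\nu$ is the completely random measure

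$$\Phi=\sum_i p_i\delta_{\omega_i},$$

and $\Pi$ is its underlying Poisson process. Sums of nonnegative terms take values in $[0,\infty]$.

Only one result is quoted, the Laplace functional characterization (Last & Penrose, 2017, Theorem 3.9, with test function $-\log u$). On any measurable space, a point process $\Pi$ is Poisson with $\sigma$-finite mean measure $\nu$ if and only if

$$\mathbb E\prod_{z\in\Pi}u(z)=\exp\Big\{-\int(1-u)\,d\nu\Big\} \tag{2}$$

for every measurable $u$ with values in $(0,1]$.

### 2.2. Decomposing a completely random measure

The following lemma is a form of the superposition and marking theorems (Kingman, 1993). The standard proof is included for completeness. Part (a) gives a decomposition in distribution. Part (b) is needed only to decompose a given realization.

**Lemma 1** *Let $w_j\ge0$, $j\in J$, be countably many measurable functions with $\sum_jw_j=1$, and put $\nu_j=w_j\nu$.*

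*(a) The union $\Pi$ of independent Poisson processes $\Pi_j$ with mean measures $\nu_j$ is Poisson with mean measure $\nu$.*

*(b) With additional randomness, any given Poisson process $\Pi$ with mean measure $\nu$ can be partitioned into such processes $\Pi_j$.*

*In both cases the associated Lévy processes satisfy $\Phi=\sum_j\Phi_j$.*

*Proof.* (a) By independence, (2) and monotone convergence,

$$\mathbb E\prod_j\prod_{z\in\Pi_j}u(z)=\prod_j\exp\Big\{-\int(1-u)w_j\,d\nu\Big\}=\exp\Big\{-\int(1-u)\,d\nu\Big\}.$$

(b) Given the points, label them independently, with $z_i$ receiving the label $L_i=j$ with probability $w_j(z_i)$. For measurable $u:S\times J\to(0,1]$, averaging over the labels and applying (2) gives

$$\mathbb E\prod_i u(z_i,L_i)=\mathbb E\prod_i\sum_jw_j(z_i)u(z_i,j)=\exp\Big\{-\sum_j\int(1-u(z,j))\,\nu_j(dz)\Big\}.$$

So the labelled points form a Poisson process on $S\times J$. Its restrictions to the disjoint sets $S\times\{j\}$ are independent Poisson processes with mean measures $\nu_j$.

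Finally, $\Phi=\sum_j\Phi_j$ is a regrouping of a nonnegative series. $\square$

Since $\nu_j\le\nu$, each component inherits the integrability conditions satisfied by $\nu$. To prove a proposed decomposition, it now suffices to divide each $\nu_j$ by $\nu$ and check that the ratios sum to one.

## 3. Beta process

Let $\mu$ be a $\sigma$-finite measure on $\Omega$ and let $c:\Omega\to(0,\infty)$ be measurable. The beta process $\mathrm{BP}(c,\mu)$ has Lévy measure

$$\nu(d\pi,d\omega)=c(\omega)\pi^{-1}(1-\pi)^{c(\omega)-1}\,d\pi\,\mu(d\omega),\qquad 0<\pi<1. \tag{3}$$

### 3.1. Beta process Lévy measure decomposition

Put $e^{-x}=1-\pi$ in (1). The second factor becomes $\pi/(1-\pi)$, and a shift of the index gives

$$\sum_{k=0}^{\infty}\pi(1-\pi)^k=1. \tag{4}$$

These weights yield the first decomposition. Here $\mathrm{Beta}(\pi;a,b)$ denotes the beta density.

**Theorem 1** (Wang & Carin, 2012) *Let $B\sim\mathrm{BP}(c,\mu)$ have underlying Poisson process $\Pi$. Then*

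$$\nu=\sum_{k=0}^\infty\nu_k,\qquad \Pi=\bigcup_{k=0}^\infty\Pi_k,\qquad B=\sum_{k=0}^\infty B_k,$$

*where the $B_k$ are independent Lévy processes with underlying Poisson processes $\Pi_k$ and Lévy measures*

$$\nu_k(d\pi,d\omega)=\mathrm{Beta}(\pi;1,c(\omega)+k)\,d\pi\,\mu_k(d\omega),\qquad \mu_k(d\omega)=\frac{c(\omega)}{c(\omega)+k}\,\mu(d\omega).$$

*Proof.* Since $\mathrm{Beta}(\pi;1,c+k)=(c+k)(1-\pi)^{c+k-1}$, we have $\nu_k=\pi(1-\pi)^k\,\nu$. By (4), Lemma 1 applies on $(0,1)\times\Omega$. $\square$

The measure $\mu$ may have atoms, provided the process is defined by (3). Under the other common convention, which gives a fixed atom a beta-distributed weight, the decomposition cannot hold at that atom: already $B_0$ gives it mass greater than one with positive probability.

### 3.2. Related work

Thibaux & Jordan (2007) obtained these components for constant $c$ from the beta-Bernoulli model, and the geometric series proof is due to Wang & Carin (2012). It leaves little to remove. When $\mu\neq0$, dividing the assertion $\nu=\sum_k\nu_k$ by $\nu$ returns (4) for almost every $\pi$, so the only calculation in the proof is part of the statement.

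As Wang and Carin note, the argument also covers the stable-beta process (Teh & Görür, 2009). For $0\le\sigma<1$ and $c=c(\omega)>-\sigma$, its Lévy measure is

$$\frac{\Gamma(c+1)}{\Gamma(1-\sigma)\Gamma(c+\sigma)}\,\pi^{-1-\sigma}(1-\pi)^{c+\sigma-1}\,d\pi\,\mu(d\omega).$$

Multiplication by $\pi(1-\pi)^k$ gives the components

$$\mathrm{Beta}(\pi;1-\sigma,c+\sigma+k)\,d\pi\;\frac{\Gamma(c+\sigma+k)\Gamma(c+1)}{\Gamma(c+k+1)\Gamma(c+\sigma)}\,\mu(d\omega).$$

### 3.3. Truncation analysis

The weights in (4) with $k>K$ sum to $(1-\pi)^{K+1}$. Multiplying (3) by this factor shows that

$$\sum_{k>K}B_k\sim\mathrm{BP}(c+K+1,\mu_{K+1}).$$

Because $\int_0^1c(1-\pi)^{c-1}d\pi=1$, the mean of a beta process is its base measure. The expected discarded mass is thus $\mu_{K+1}(\Omega)$. For constant $c$ and finite nonzero $\mu$, this is the fraction $c/(c+K+1)$ of the expected total, as found in (Wang & Carin, 2012).

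## 4. Gamma process

Let $\alpha$ be a $\sigma$-finite measure on $\Omega$ and let $\theta:\Omega\to(0,\infty)$ be measurable. The gamma process $\Gamma\mathrm P(\alpha,\theta)$ has Lévy measure

$$\nu(dp,d\omega)=p^{-1}e^{-x}\,dp\,\alpha(d\omega),\qquad x=\frac{p}{\theta(\omega)},\quad p>0. \tag{5}$$

Write $\mathrm{Gamma}(p;a,s)=p^{a-1}e^{-p/s}/(\Gamma(a)s^a)$ for the gamma density with shape $a$ and scale $s$.

### 4.1. Lévy measure decomposition

Expanding both factors of (1) gives weights with two indices, and with them the second decomposition.

**Theorem 2** (Wang & Carin, 2012) *Let $G\sim\Gamma\mathrm P(\alpha,\theta)$. Then*

$$G=\sum_{k=1}^\infty\Gamma_k,\qquad\Gamma_k=\sum_{h=1}^\infty\Gamma_{kh},$$

*where the $\Gamma_{kh}$ are independent Lévy processes with Lévy measures*

$$\nu_{kh}(dp,d\omega)=\mathrm{Gamma}\Big(p;h,\frac{\theta(\omega)}{k+1}\Big)\,dp\,\frac{\alpha(d\omega)}{(k+1)^h\,h},$$

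*and the $\Gamma_k$ are independent Lévy processes with Lévy measures $\nu_k=\sum_h\nu_{kh}$.*

*Proof.* Writing out the density and cancelling $(k+1)^h$,

$$\nu_{kh}=\frac{(k+1)^hx^he^{-(k+1)x}}{p\,(h-1)!}\,dp\,\frac{\alpha(d\omega)}{(k+1)^h\,h}=e^{-kx}\cdot\frac{x^h}{h!}\cdot\nu. \tag{6}$$

By (1), these ratios sum to one over $k,h\ge1$, so Lemma 1 gives $G=\sum_{k,h}\Gamma_{kh}$. The $\Gamma_k$ are sums over disjoint groups of independent components. They are therefore independent, and by superposition their Lévy measures are $\sum_h\nu_{kh}$. $\square$

The functions $c$ and $\theta$ enter both proofs only pointwise, so the inhomogeneous cases need no separate treatment.

### 4.2. Related work

The derivation in (Wang & Carin, 2012, Section 4.1) first establishes $G=\Gamma_1+\Gamma\mathrm P(\alpha,\theta/2)$ and then decomposes the successive remainders. Written in full, such an argument needs a splitting identity at scale $\theta/k$, an induction on $k$, and a check that the remainder vanishes. Equations (1) and (6) replace these three steps. This comparison rests on their main text, as their supplementary calculations were not available.

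The closest work is the size-biased representation (James, 2014; Broderick et al., 2018, Theorem 5.1), which has a gamma-Poisson precursor in (Thibaux, 2008). Campbell et al. (2019, Example 3.7) write out its gamma components, and at unit scale and zero discount these are the components of Theorem 2. Indeed, if an atom generates independent $\mathrm{Poisson}(x)$ counts, then $e^{-kx}x^h/h!$ is the probability that its first nonzero count is the $k$th and equals $h$. A related use of arrival times appears in (Lee et al., 2019).

The weights in (6) are therefore not new, and (1) is the arithmetic behind that interpretation. James and Broderick et al. develop their representations within a general theory of likelihood processes and posteriors. The observation here is only that Theorem 2 needs none of this, not even the sequence of counts, because the double sum factors.

### 4.3. Truncation analysis

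By (1), the weights with $k>K$ sum to $e^{-Kx}$. Multiplying (5) by this factor shows that

$$\sum_{k>K}\Gamma_k\sim\Gamma\mathrm P\Big(\alpha,\frac{\theta}{K+1}\Big),$$

independently of $\Gamma_1,\dots,\Gamma_K$. Every stage of the original recursion is thus recovered as a consequence.

Suppose $m=\mathbb E\,G(\Omega)=\int\theta\,d\alpha$ is finite and positive. The remainder above has expected mass $m/(K+1)$, and the mean of the gamma density gives $\mathbb E\,\Gamma_{kh}(\Omega)=m/(k+1)^{h+1}$. Summing the latter over $k\le K$ and $h>H$ yields the error formula of Wang and Carin:

$$\frac1m\,\mathbb E\Big[G(\Omega)-\sum_{k=1}^K\sum_{h=1}^H\Gamma_{kh}(\Omega)\Big]=\frac1{K+1}+\sum_{k=1}^K\frac1{k(k+1)^{H+1}}.$$

### 4.4. Generalized gamma process and symmetric gamma process

Identity (1) does not involve $\nu$, so its weights apply to other Lévy measures. For $0<\sigma<1$, the generalized gamma process (Brix, 1999) has Lévy measure $p^{-1-\sigma}e^{-x}\,dp\,\alpha(d\omega)/\Gamma(1-\sigma)$. Multiplying by $e^{-kx}x^h/h!$ and normalizing in $p$ gives

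$$\nu_{kh}=\mathrm{Gamma}\Big(p;h-\sigma,\frac{\theta(\omega)}{k+1}\Big)\,dp\;\frac{\Gamma(h-\sigma)\,\theta(\omega)^{-\sigma}}{\Gamma(1-\sigma)\,h!\,(k+1)^{h-\sigma}}\,\alpha(d\omega). \tag{7}$$

At unit scale, (7) agrees with (Campbell et al., 2019, Example 3.7). It differs from (Wang & Carin, 2012, Section 4.5), where the coefficient of $\alpha$ is printed as $1/(\Gamma(1-\sigma)(k+1)^hh)$. To see that the printed value cannot be right, take $\theta=1$ and $\alpha(\Omega)=1$. The process then has expected mass $1$, whereas the printed components have total expected mass

$$\frac1{\Gamma(1-\sigma)}\sum_{k,h\ge1}\frac{h-\sigma}{h\,(k+1)^{h+1}}<\frac1{\Gamma(1-\sigma)}\sum_{k\ge1}\frac1{k(k+1)}=\frac1{\Gamma(1-\sigma)}<1.$$

The symmetric gamma process is the difference of two independent copies of $G$, on sets where both are finite. Apply Theorem 2 to each copy and subtract matching components. Component $(k,h)$ then has location measure $2\alpha/((k+1)^hh)$, jump magnitudes with law $\mathrm{Gamma}(h,\theta(\omega)/(k+1))$, and independent fair signs, in agreement with Wang and Carin.

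## 5. Conclusions

Both decompositions amount to multiplying a Lévy measure by an expansion of the number one. For the beta process this is the known geometric series argument, on which this note does not improve. For the gamma process the expansion is the product of a geometric series and its reciprocal exponential series. This reduces the proof to the cancellation (6), with no induction, remainder process or likelihood, and the recursion of the original derivation follows as a corollary.
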